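# Average-Cost Optimality for Multi-Echelon, Capacitated, and Lost-Sales Inventory Models with Markov-Modulated Demand and Partial Information

Claude

*Autonomous unpublished manuscript*

We consider discrete-time inventory systems with countably many stock configurations. Demand is observed, but its distribution is governed by a hidden finite Markov chain. Avcı, Gökbayrak, and Nadar (2020) study the average-cost problem for one uncapacitated stage with linear costs and an ergodic chain. We prove that the average-cost optimality equation holds, and that a stationary policy is optimal, for every system that meets certain growth conditions, can be stabilized, and can be steered to each of its configurations. The hidden chain need only have a single recurrent class, and no positivity or filter stability condition is imposed. When long-run mean demands are positive, the result covers three classes of systems. The first is multi-item serial systems with setup costs and shared capacities, if demand has finite variance and its total long-run mean is below the bottleneck capacity. The second is single-item uncapacitated serial systems with linear costs and finite mean demand, for which we prove that a belief-dependent echelon base-stock policy is optimal. The third is lost-sales systems with lead times, finite mean demand, and a storage limit. Finally, we show that the Lipschitz continuity in the belief asserted for the single-stage model can fail, and that the sharp modulus of continuity for that model is $\varepsilon\log(1/\varepsilon)$.

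*Key words:* inventory control; hidden Markov demand; multi-echelon systems; capacity; average-cost optimality equation

## 1. Introduction

Market conditions move demand between regimes that a firm cannot see directly. The firm must infer the regime from its demand record while deciding how much to produce and where to hold it. These decisions are seldom made for one stocking point with unlimited supply. Products share capacity, pass through several stages, and incur setup costs, and unserved customers may leave.

Under the long-run average cost criterion, the theory for hidden regimes has centered on the simplest system. Avcı et al. (2020) consider one item at one stage, with backlogging, linear costs, and no capacity limit. They assume an ergodic hidden chain and finite second moments of demand. Their Theorem 1 states that the average-cost optimality equation has a Lipschitz continuous solution and that a belief-dependent base-stock policy is optimal. They leave multi-item and multi-echelon systems for future research.

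We extend their theorem to a general class of systems. Specifically, we allow arbitrary dynamics on a countable set of stock configurations, with unbounded and nonconvex costs. We assume that the hidden chain has one recurrent class, that costs and optimal orders satisfy growth conditions, that some policy stabilizes the system, and that each configuration can be reached. We then prove that the optimal average cost is constant, that the optimality equation holds, and that a stationary policy is optimal (Theorem 1). None of these assumptions requires the belief to forget its initial value.

We verify the assumptions for capacitated multi-item serial systems with finite demand variance and enough capacity (Theorem 2). We also verify them for single-item uncapacitated serial systems with linear costs, where we establish the optimality of belief-dependent echelon base-stock policies (Theorem 3), and for lost-sales systems with a storage limit and observed demand (Corollary 1). With one stage, Theorem 3 gives the optimality equation and the base-stock structure of Avcı et al. (2020) without irreducibility, aperiodicity, or second moments.

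One part of their theorem cannot be retained. We give an ergodic four-state instance of their model in which no solution that is bounded below is Lipschitz continuous in the belief (Proposition 2). Theorem 3 supplies the correct modulus of continuity.

Section 2 discusses earlier work and Section 3 states the model. Section 4 proves the main theorem, and Section 5 applies it. Section 6 derives an error bound for grid approximations, and Section 7 concludes.

## 2. Related Literature

When the demand state is observed, the average-cost theory is well developed. Beyer and Sethi (1997) treat fixed ordering costs. Huh et al. (2011) treat capacitated single-stage models, which go back to Federgruen and Zipkin (1986). Chen and Song (2001) and Muharremoglu and Tsitsiklis (2008) extend the echelon base-stock policies of Clark and Scarf (1960) to Markov-modulated demand. When the demand state is hidden, Treharne and Sox (2002) and Malladi et al. (2018, 2019) study finite-horizon or discounted problems. The closest work to ours is Avcı et al. (2020). Bai et al. (2023) study an average-cost lost-sales model in which the inventory level is hidden.

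For general partially observed Markov decision processes, the optimality equation is known under conditions on the evolution of the belief. Platzman (1980), Hsu et al. (2006), and Hsu (2026) use reachability or accessibility conditions for finite models. Borkar (2000) uses a coupling of the hidden states; see also the correction in Borkar (2007). Borkar and Budhiraja (2004) require positive densities, and Demirci et al. (2024) require a contraction of the filter on a compact space. Our systems have unbounded state spaces and costs, and their filters can be unstable, as in Kaijser (1975). We use instead two features of inventory models: decisions do not affect the demand record, and costs depend on the hidden state only through demand.

Several ideas in our proofs come from earlier work. The vanishing discount method is classical (Ross 1968), and our reachability assumption adapts the communicating condition of Bather (1973). Copying an optimal policy from another initial state appears in Borkar (2000), Avcı et al. (2020), and Bai et al. (2023). Bounding the span of the value function by a fraction of itself appears in Platzman (1980) and Hsu et al. (2006). Our Lemma 1 is a tool assembled from the merging argument of Blackwell and Dubins (1962), the observable subspace used by van Handel (2009), and the exterior-product argument of Benoist et al. (2019).

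Our contributions are the following:

- We prove the average-cost optimality equation for general inventory systems with hidden demand states, under Assumptions 1–3 below.
- We obtain what are, to our knowledge, the first average-cost results for capacitated, multi-item, and multi-echelon systems with hidden demand states.
- We determine the sharp modulus of continuity of the relative value function in the uncapacitated single-stage model.

## 3. Problem Formulation

The demand state $d_t\in\mathcal N=\{1,\dots,N\}$ is a Markov chain with transition matrix $P$. Given $d_t=i$, the demand $w_t$ has mass function $r_i$ on a countable set $\mathcal W$, and it is independent of the past and of $d_{t+1}$. Demands may be vectors. The controller observes $w_t$ at the end of period $t$ and never observes $d_t$.

Beliefs are row vectors in the probability simplex $\Pi$, whose vertices are $e_1,\dots,e_N$. Let $M_w=\operatorname{diag}(r_1(w),\dots,r_N(w))P$. For a history $\omega=(w_1,\dots,w_n)$, let $M_\omega=M_{w_1}\cdots M_{w_n}$, which is the identity when $n=0$. From an initial belief $\pi$, the probability of $\omega$ and the updated belief are

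$$\mathbb P_\pi(\omega)=\pi M_\omega\mathbf 1,\qquad T(\pi,\omega)=\frac{\pi M_\omega}{\mathbb P_\pi(\omega)}.\tag{1}$$

We write $\hat r_\pi(w)=\mathbb P_\pi(w)$ and $\pi^t=T(\pi,(w_1,\dots,w_{t-1}))$. Terms of probability zero are omitted from all sums.

Period $t$ begins in a *pre-order state* $x_t$ in a countable set $X$. The controller selects a *post-order state* $z_t$ from a nonempty subset $A(x_t)$ of a countable set $Z$, and pays an ordering cost $k(x_t,z_t)\ge0$. The next pre-order state is $x_{t+1}=F(z_t,w_t)$. The expected inventory cost charged in period $t$ is $g(\pi^t,z_t)$, where

$$g(\pi,z)=\sum_{\omega\in\mathcal W^{l+1}}\mathbb P_\pi(\omega)\,\tilde g(z,\omega)\tag{2}$$

for a fixed integer $l\ge0$ and a function $\tilde g\ge0$. The model of Avcı et al. (2020) is the case $A(x)=\{z\in\mathbb Z:z\ge x\}$, $k(x,z)=c(z-x)$, and $F(z,w)=z-w$, with $\tilde g$ the newsvendor cost over lead time $l$.

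A policy $U$ chooses each $z_t$ from the past demands, possibly with randomization. Its average cost is

$$J^U(\pi,x)=\limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t=1}^n\big[k(x_t,z_t)+g(\pi^t,z_t)\big],\qquad x_1=x.$$

**Assumption 1.** *The matrix $P$ has a single recurrent class $\mathcal R$.*

Periodicity and transient states are allowed. The next two assumptions involve size functions $\|\cdot\|\ge1$ on $X$, $Z$, and $\mathcal W$, and constants $L\ge1$, $\beta\ge1$, and $\alpha_0\in(0,1)$.

**Assumption 2 (growth).**

*(a) For all $i$, $z$, and $w$, we have $\sum_{w'} r_i(w')\|w'\|^\beta<\infty$, $\|F(z,w)\|\le\|z\|+L\|w\|$, and $g(e_i,z)\le L\|z\|^\beta$.*

*(b) The set $\{z:\min_i g(e_i,z)\le R\}$ is finite for every $R$.*

*(c) For each discount factor $\alpha\in[\alpha_0,1)$, every discount-optimal decision $z$ in a state $(\pi,x)$ satisfies $\|z\|\le\|x\|+L$.*

Part (c) is automatic when all feasible decisions obey the bound, as under an order capacity. By (a) and (b), each set $\{z:\|z\|\le R\}$ is finite.

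**Assumption 3 (controllability).** *There is a finite set $Z^\circ\subseteq Z$ with two properties.*

*(a) From each $x$, some policy makes $\tau=\min\{t:z_t\in Z^\circ\}$ almost surely finite, with expected cost over periods $1,\dots,\tau$ at most $L\|x\|^\beta$, for every initial belief.*

*(b) For all $z^\circ\in Z^\circ$, $z\in Z$, $i\in\mathcal N$, and $j\in\mathcal R$, there are a history $\omega=(w_1,\dots,w_n)$ with $M_\omega(i,j)>0$ and states $z_1=z^\circ,\dots,z_{n+1}=z$ with $z_{t+1}\in A(F(z_t,w_t))$.*

Part (a) asks for one stabilizing policy. Part (b) concerns only which paths have positive probability.

## 4. Analytical Results

We first bound the discounted value function, and then compare its values at different beliefs through a coupling of the demand sequences. Assumptions 1–3 hold throughout this section, and $\alpha\in[\alpha_0,1)$. The letter $C$ denotes a finite constant that depends only on the model and may change from line to line.

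### 4.1. The Discounted-Cost Problem

Let $v_\alpha(\pi,x)$ be the infimum of $\mathbb E_\pi\sum_{t\ge1}\alpha^{t-1}[k(x_t,z_t)+g(\pi^t,z_t)]$ over all policies. Let $G_\alpha(\pi,z)$ be the same infimum when $z_1=z$ is given and the first ordering cost is omitted. Conditioning on the first demand gives

$$\begin{aligned}v_\alpha(\pi,x)&=\min_{z\in A(x)}\{k(x,z)+G_\alpha(\pi,z)\},\\ G_\alpha(\pi,z)&=g(\pi,z)+\alpha\sum_w\hat r_\pi(w)\,v_\alpha(T(\pi,w),F(z,w)).\end{aligned}\tag{3}$$

The minimum is attained by Assumption 2(b), because $G_\alpha\ge g$. Its minimizers are the discount-optimal decisions. By (1) and (2), the cost of a fixed policy is linear in $\pi$, so $v_\alpha$ and $G_\alpha$ are concave in $\pi$. Define

$$H_\alpha=\sup_{\pi\in\Pi,\ z\in Z^\circ}G_\alpha(\pi,z),\qquad m_\alpha=\inf_{j\in\mathcal R,\ z\in Z}G_\alpha(e_j,z)\le H_\alpha .$$

**Proposition 1.** *(i) We have $(1-\alpha)H_\alpha\le C$, $v_\alpha(\pi,x)\le H_\alpha+L\|x\|^\beta$, and $G_\alpha(\pi,z)\le H_\alpha+C\|z\|^\beta$.*

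*(ii) The infimum $m_\alpha$ is attained at a pair $(j_\alpha,z_\alpha)$, where $z_\alpha$ lies in a finite set $Z^*$ that does not depend on $\alpha$.*

*(iii) There is a constant $C_0\ge0$ such that $v_\alpha\ge m_\alpha-C_0$ everywhere.*

*Proof.* (i) Start in $Z^\circ$, and restart the stabilizing policy after each visit to $Z^\circ$. By Assumptions 2(a) and 3(a), each cycle has conditional expected cost at most $C$. The $n$th cycle starts no earlier than period $n$, so $H_\alpha\le C/(1-\alpha)$. Following the stabilizing policy from $x$ until $\tau$, and acting optimally afterward, gives the second bound. The third follows from (3) and Assumption 2(a).

(ii) Let $\underline G$ be the column vector with entries $\underline G_i=\inf_zG_\alpha(e_i,z)$. By concavity, $v_\alpha(\pi,x)\ge\pi\underline G$. Since $T(e_i,w)=e_iP$,

$$G_\alpha(e_i,z)\ge g(e_i,z)+\alpha(P\underline G)_i .$$

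For $i\in\mathcal R$, the right side is at least $g(e_i,z)+\alpha m_\alpha$. Hence $m_\alpha$ is attained, and any minimizer satisfies $g(e_{j_\alpha},z_\alpha)\le(1-\alpha)m_\alpha\le C$. Assumption 2(b) gives $Z^*$.

(iii) The last display gives $\underline G\ge\alpha P\underline G$. Let $\sigma$ be the number of steps the chain takes to enter $\mathcal R$. Iterating up to $\sigma$ yields

$$\underline G_i\ge m_\alpha\mathbb E_{e_i}[\alpha^\sigma]\ge m_\alpha-(1-\alpha)m_\alpha\mathbb E_{e_i}[\sigma].$$

The subtracted term is bounded by (i) and Assumption 1. □

Set $\delta_\alpha=v_\alpha-m_\alpha+C_0$ and $B_\alpha=H_\alpha-m_\alpha+C_0$. Then

$$0\le\delta_\alpha(\pi,x)\le B_\alpha+L\|x\|^\beta.\tag{4}$$

The main task is to bound $B_\alpha$ uniformly in $\alpha$.

### 4.2. The Average-Cost Problem

Two beliefs may stay far apart forever, so we measure only the part of their difference that affects demand. Let $V\subseteq\mathbb R^N$ be the span of the vectors $M_\omega\mathbf 1$ over all finite histories. It contains $\mathbf 1$, and $M_wV\subseteq V$ for every $w$. For a row vector $a$, put

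$$\|a\|_V=\sup\{|af|:f\in V,\ \|f\|_\infty\le1\}\le\|a\|_1 .$$

The vectors $(r_i(w))_i$ and, by (2), $(g(e_i,z))_i$ belong to $V$. Therefore

$$|\hat r_\pi(w)-\hat r_{\pi'}(w)|\le\|\pi-\pi'\|_V\sum_ir_i(w),\qquad |g(\pi,z)-g(\pi',z)|\le L\|z\|^\beta\|\pi-\pi'\|_V.\tag{5}$$

Given $\pi,\pi'\in\Pi$ and a history $\omega=(w_1,\dots,w_n)$, write

$$D(\omega)=\|T(\pi,\omega)-T(\pi',\omega)\|_V,\qquad \phi(\omega)=1+\sum_{t=1}^n\|w_t\|.$$

We will use the convexity bound $\phi(\omega)^\beta\le(n+1)^{\beta-1}(1+\sum_t\|w_t\|^\beta)$.

**Lemma 1.** *There is $\rho\in(0,1)$ such that, for all $\pi$, $\pi'$, $n\ge0$, and $s\in\{0,\beta\}$,*

$$\sum_{\omega\in\mathcal W^n}\sqrt{\mathbb P_\pi(\omega)\mathbb P_{\pi'}(\omega)}\;D(\omega)\,\phi(\omega)^s\le C(n+1)^s\rho^n .$$

*Proof.* Let $E$ be the space of alternating bilinear forms on $V$, normed by the supremum over arguments with $\|\cdot\|_\infty\le1$. For row vectors $a,a'$, define $a\wedge a'\in E$ by

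$$(a\wedge a')(f,f')=(af)(a'f')-(af')(a'f).$$

Then $\|a\wedge a'\|\le2\|a\|_V\|a'\|_V$, and the forms $e_i\wedge e_j$ span $E$. Let $\kappa(\omega)^2$ be the operator norm of the map $\Phi\mapsto\Phi(M_\omega\,\cdot,M_\omega\,\cdot)$ on $E$. Let $\bar\pi$ be the uniform belief. We have

$$\kappa(\omega\omega')\le\kappa(\omega)\kappa(\omega'),\qquad \kappa(\omega)\le\max_i\mathbb P_{e_i}(\omega)\le N\mathbb P_{\bar\pi}(\omega).$$

Thus $S_n=\sum_{\omega\in\mathcal W^n}\kappa(\omega)$ is submultiplicative and at most $N$.

We claim that $S_n\to0$. For $\omega\in\mathcal W^n$ with $\mathbb P_{\bar\pi}(\omega)>0$, put

$$a_i=\frac{e_iM_\omega}{\mathbb P_{\bar\pi}(\omega)},\qquad \bar a=T(\bar\pi,\omega),\qquad \Lambda_i(\omega)=\frac{\mathbb P_{e_i}(\omega)}{\mathbb P_{\bar\pi}(\omega)}.$$

Under $\mathbb P_{\bar\pi}$, the likelihood ratio $\Lambda_{i,n}=\Lambda_i(w_1,\dots,w_n)$ is a martingale in $[0,N]$, so it converges in $L^1$. For a fixed history $\omega'$ of length $n'$,

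$$\mathbb P_{\bar\pi}(\omega)\,(a_i-\Lambda_i(\omega)\bar a)M_{\omega'}\mathbf 1=\mathbb P_{\bar\pi}(\omega\omega')\,[\Lambda_i(\omega\omega')-\Lambda_i(\omega)].$$

The absolute values sum over $\omega$ to at most $\mathbb E_{\bar\pi}|\Lambda_{i,n+n'}-\Lambda_{i,n}|$, which tends to zero. Finitely many vectors $M_{\omega'}\mathbf 1$ span $V$. Hence $\xi_i=\|a_i-\Lambda_i\bar a\|_V$ tends to zero in $L^1(\mathbb P_{\bar\pi})$. The identity

$$a_i\wedge a_j=(a_i-\Lambda_i\bar a)\wedge a_j+\Lambda_i\bar a\wedge(a_j-\Lambda_j\bar a)$$

gives $\|a_i\wedge a_j\|\le2N(\xi_i+\xi_j)$. Because the forms $e_i\wedge e_j$ span $E$,

$$\kappa(\omega)^2\le C\max_{i,j}\|e_iM_\omega\wedge e_jM_\omega\|\le C\,\mathbb P_{\bar\pi}(\omega)^2\max_i\xi_i .$$

So $S_n\le C\,\mathbb E_{\bar\pi}[(\max_i\xi_i)^{1/2}]\to0$, as claimed.

Submultiplicativity now gives $S_n\le C\rho^n$ for some $\rho\in(0,1)$. For $1\le t\le n$,

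$$\sum_{\omega\in\mathcal W^n}\kappa(\omega)\|w_t\|^\beta\le S_{t-1}S_{n-t}\sum_w\kappa(w)\|w\|^\beta\le C\rho^n .$$

Hence $\sum_{\omega\in\mathcal W^n}\kappa(\omega)\phi(\omega)^s\le C(n+1)^s\rho^n$.

Finally, evaluating $\pi\wedge\pi'$ at $(M_\omega f,M_\omega\mathbf 1)$ shows that $\mathbb P_\pi(\omega)\mathbb P_{\pi'}(\omega)D(\omega)\le2\kappa(\omega)^2$. Since $D\le2$, it follows that $\sqrt{\mathbb P_\pi(\omega)\mathbb P_{\pi'}(\omega)}\,D(\omega)\le2\kappa(\omega)$. □

We next couple the demand sequences generated by $\pi$ and $\pi'$. In each period, we make the two demands equal with the largest probability that their predictive distributions allow. The probability that both sequences begin with $\omega\in\mathcal W^n$ is

$$q(\omega)=\prod_{t=1}^n\min\{\hat r_{\pi^t}(w_t),\hat r_{\pi'^t}(w_t)\}\le\min\{\mathbb P_\pi(\omega),\mathbb P_{\pi'}(\omega)\}.$$

They agree forever with probability $Q=\lim_n\sum_{\omega\in\mathcal W^n}q(\omega)$. Let $\theta(\omega)$ be the total variation distance between the two predictive distributions after $\omega$. By (5), $\theta(\omega)\le ND(\omega)$. Summing over the time of the first disagreement gives

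$$1-Q=\sum_{n\ge0}\sum_{\omega\in\mathcal W^n}q(\omega)\theta(\omega).\tag{6}$$

For $\varepsilon\in(0,2]$, define $\psi_s(\varepsilon)=\varepsilon\log^{s+1}(4/\varepsilon)$, and set $\psi_s(0)=0$.

**Lemma 2.** *(i) For $s\in\{0,\beta\}$,*

$$\sum_{n\ge0}\sum_{\omega\in\mathcal W^n}q(\omega)D(\omega)\phi(\omega)^s\le C\psi_s(\|\pi-\pi'\|_1).$$

*In particular, $1-Q\le C\psi_0(\|\pi-\pi'\|_1)$.*

*(ii) If $\pi\ge\varepsilon\pi'$ coordinatewise for some $\varepsilon>0$, then $Q\ge\varepsilon\exp(-C/\sqrt\varepsilon)$.*

*Proof.* (i) Let $\varepsilon=\|\pi-\pi'\|_1>0$. By (1),

$$q(\omega)D(\omega)\le\mathbb P_\pi(\omega)\|T(\pi,\omega)-T(\pi',\omega)\|_1\le2\|(\pi-\pi')M_\omega\|_1\le2\sum_i|\pi_i-\pi_i'|\,\mathbb P_{e_i}(\omega).$$

Together with Lemma 1, this bounds the $n$th inner sum by $C(n+1)^s\min\{\varepsilon,\rho^n\}$. Split the series at $n=\lceil\log(4/\varepsilon)/\log(1/\rho)\rceil$ to obtain the first claim. The second follows from (6).

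(ii) Work under $\mathbb P_{\pi'}$, and let $R_t=\hat r_{\pi^t}(w_t)/\hat r_{\pi'^t}(w_t)$. Since $\prod_{t\le n}R_t=\mathbb P_\pi(\omega)/\mathbb P_{\pi'}(\omega)\ge\varepsilon$,

$$\frac{q(\omega)}{\mathbb P_{\pi'}(\omega)}=\frac{\prod_{t\le n}R_t}{\prod_{t\le n}\max\{1,R_t\}}\ge\varepsilon\exp\Big(-\sum_{t\le n}(R_t-1)^+\Big).$$

The conditional mean of $(R_t-1)^+$ is at most $\theta(w_1,\dots,w_{t-1})$. Also, $\mathbb P_{\pi'}\le\varepsilon^{-1/2}\sqrt{\mathbb P_\pi\mathbb P_{\pi'}}$. Lemma 1 therefore gives $\mathbb E_{\pi'}\sum_t(R_t-1)^+\le C/\sqrt\varepsilon$, and Jensen's inequality completes the proof. □

Call the system *confined* if, for each $z$, one finite set contains all post-order states that can be reached from $z$ by discount-optimal decisions, whatever the beliefs, the demands, and $\alpha\ge\alpha_0$.

**Lemma 3.** *For all $\pi$, $\pi'$, and $z$,*

$$G_\alpha(\pi,z)-G_\alpha(\pi',z)\le C\|z\|^\beta\psi_\beta(\|\pi-\pi'\|_1)+(1-Q)B_\alpha .$$

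*If the system is confined, the first term can be replaced by $C_z\psi_0(\|\pi-\pi'\|_1)$, where $C_z$ does not depend on $\alpha$.*

*Proof.* Start from $(\pi',z)$ and use discount-optimal decisions. Let $z(\omega)$ be the post-order state after history $\omega$. Assumption 2 gives $\|z(\omega)\|\le2L\|z\|\phi(\omega)$. For $q(\omega)>0$, put

$$\Delta(\omega)=G_\alpha(T(\pi,\omega),z(\omega))-G_\alpha(T(\pi',\omega),z(\omega)).$$

Fix such an $\omega$. Let $a$ and $a'$ be the two predictive mass functions after $\omega$, and let $x_w=F(z(\omega),w)$. Expand both terms of $\Delta(\omega)$ by (3). We may replace $v_\alpha$ by $\delta_\alpha$, because the constants cancel. Using $\delta_\alpha\ge0$ and (5),

$$\begin{aligned}\Delta(\omega)\le{}&L\|z(\omega)\|^\beta D(\omega)+\sum_w(a(w)-a'(w))^+\,\delta_\alpha(T(\pi,\omega w),x_w)\\&+\alpha\sum_w\min\{a(w),a'(w)\}\big[\delta_\alpha(T(\pi,\omega w),x_w)-\delta_\alpha(T(\pi',\omega w),x_w)\big].\end{aligned}$$

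By (4), (5), and Assumption 2(a), the first sum is at most $\theta(\omega)B_\alpha+C\|z(\omega)\|^\beta D(\omega)$. The bracket is at most $\Delta(\omega w)$, since $z(\omega w)$ is optimal for the second belief and feasible for the first. Thus

$$q(\omega)\Delta(\omega)\le q(\omega)\big[C\|z(\omega)\|^\beta D(\omega)+\theta(\omega)B_\alpha\big]+\alpha\sum_wq(\omega w)\Delta(\omega w).$$

Iterate this inequality from the empty history. By Proposition 1(i), the remainder after $n$ steps is at most $\alpha^n[H_\alpha+C\|z\|^\beta(n+1)^\beta]$, which tends to zero. The result follows from (6) and Lemma 2(i) with $s=\beta$. In a confined system, $\|z(\omega)\|$ is bounded in terms of $z$ alone, and we use $s=0$. □

**Lemma 4.** *$B_\alpha$ is bounded on $[\alpha_0,1)$.*

*Proof.* For each $(i,z^\circ,j,z)\in\mathcal N\times Z^\circ\times\mathcal R\times Z^*$, fix one path as in Assumption 3(b). There are finitely many such paths, so some $\varepsilon>0$ satisfies $M_\omega(i,j)\ge N\varepsilon$ for all of them.

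Take $\pi\in\Pi$ and $z^\circ\in Z^\circ$. Choose $i$ with $\pi_i\ge1/N$, and consider the path from $(i,z^\circ)$ to $(j_\alpha,z_\alpha)$. Its history $\omega$ satisfies $\pi M_\omega\ge\varepsilon e_{j_\alpha}$. Hence $\mathbb P_\pi(\omega)\ge\varepsilon$ and $T(\pi,\omega)\ge\varepsilon e_{j_\alpha}$.

Apply (3) along this path. At each step, use the path's next decision if the demand agrees with $\omega$, and use $v_\alpha(\cdot,x)\le H_\alpha+L\|x\|^\beta$ otherwise. Discount factors can be dropped because all terms are nonnegative. We obtain

$$G_\alpha(\pi,z^\circ)\le C+(1-\mathbb P_\pi(\omega))H_\alpha+\mathbb P_\pi(\omega)\,G_\alpha(T(\pi,\omega),z_\alpha).$$

Now apply Lemmas 2(ii) and 3 to the beliefs $T(\pi,\omega)$ and $e_{j_\alpha}$. There is $\eta>0$, independent of $\alpha$, $\pi$, and $z^\circ$, such that

$$G_\alpha(T(\pi,\omega),z_\alpha)\le m_\alpha+C+(1-\eta)B_\alpha=H_\alpha+C_0+C-\eta B_\alpha .$$

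Consequently, $G_\alpha(\pi,z^\circ)\le H_\alpha+C-\varepsilon\eta B_\alpha$. The supremum of the left side is $H_\alpha$, which is finite. Therefore $B_\alpha\le C/(\varepsilon\eta)$. □

We can now prove our main result.

**Theorem 1.** *Under Assumptions 1–3, there are a constant $\lambda^*$ and a function $\delta^*$ such that, for all $(\pi,x)\in\Pi\times X$,*

$$\delta^*(\pi,x)+\lambda^*=\min_{z\in A(x)}\Big\{k(x,z)+g(\pi,z)+\sum_w\hat r_\pi(w)\,\delta^*(T(\pi,w),F(z,w))\Big\}.\tag{7}$$

*Moreover, the following statements hold.*

*(i) The optimal average cost is $\lambda^*$ from every initial state. Every stationary policy that attains the minimum in (7) is optimal, and its expected $n$-period cost is at most $n\lambda^*+\delta^*(\pi,x)$.*

*(ii) The function $\delta^*$ is a pointwise limit of $\delta_\alpha$ along a sequence $\alpha\uparrow1$. It is concave in $\pi$, satisfies $0\le\delta^*(\pi,x)\le C\|x\|^\beta$, and obeys*

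$$|\delta^*(\pi,x)-\delta^*(\pi',x)|\le C\|x\|^\beta\,\psi_\beta(\|\pi-\pi'\|_1).$$

*If the system is confined, the right side can be replaced by $C_x\psi_0(\|\pi-\pi'\|_1)$.*

*Proof.* By (4) and Lemma 4, $0\le\delta_\alpha(\pi,x)\le C\|x\|^\beta$. If $z$ is discount-optimal at $(\pi',x)$, then $\|z\|\le\|x\|+L$ and

$$\delta_\alpha(\pi,x)-\delta_\alpha(\pi',x)\le G_\alpha(\pi,z)-G_\alpha(\pi',z).$$

Lemmas 2(i), 3, and 4 therefore give the continuity bounds in (ii) for $\delta_\alpha$, uniformly in $\alpha$. The numbers $\lambda_\alpha=(1-\alpha)(m_\alpha-C_0)$ are bounded by Proposition 1(i). The Arzelà–Ascoli theorem and a diagonal argument give a sequence $\alpha\uparrow1$ along which $\lambda_\alpha\to\lambda^*$ and $\delta_\alpha\to\delta^*$. This proves (ii).

Equation (3) can be written as

$$\delta_\alpha(\pi,x)+\lambda_\alpha=\min_{z\in A(x)}\Big\{k(x,z)+g(\pi,z)+\alpha\sum_w\hat r_\pi(w)\,\delta_\alpha(T(\pi,w),F(z,w))\Big\}.$$

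For each $z$, the expression in braces converges by dominated convergence. The minimizers lie in the finite set $\{z:\|z\|\le\|x\|+L\}$, so one of them recurs along a subsequence. This proves (7).

Iterating (7) under a minimizing stationary policy, and using $\delta^*\ge0$, gives the $n$-period bound in (i). Conversely, the upper Cesàro limit of a nonnegative sequence is at least its upper Abel limit. Every policy $U$ thus satisfies

$$J^U(\pi,x)\ge\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(\pi,x)\ge\lambda^*.\qquad\square$$

## 5. Structural Results for Specific Systems

Sections 5.1 and 5.2 concern a serial line with $I$ items and $J$ locations. Link $j$ moves goods from location $j+1$ to location $j$, and location $J+1$ is a supplier with ample stock. Demand $w\in\{0,1,\dots\}^I$ occurs at location 1, and shortages are backlogged. We write $|\cdot|$ for the $\ell_1$ norm and read vector inequalities coordinatewise.

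The state is $x=(x_1,\dots,x_J)$, where $x_1\in\mathbb Z^I$ is the inventory position of location 1 and $x_j-x_{j-1}\ge0$ is the stock at location $j\ge2$. Subscripts on $x$ and $z$ now denote locations, and superscripts denote periods. The controller chooses $z$ subject to

$$x_j\le z_j\le x_{j+1},\qquad |z_j-x_j|\le K_j,$$

where $x_{J+1}=\infty$ and each capacity $K_j$ is a positive integer or infinite. The next state has components $z_j-w$.

Link 1 has lead time $l$. Goods shipped on any other link can move on in the next period. Longer lead times are represented by transit locations, whose outgoing links are *automatic*: on such a link $j<J$, we require $z_j=x_{j+1}$ and set $K_j=\infty$. The sets $X=Z$ consist of all states whose upstream stocks can be built from an empty line by feasible shipments. Without capacities, these are all states with $x_1\le\dots\le x_J$.

The inventory cost is the sum over items of

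$$\sum_{j=2}^Jh_j(z_j-z_{j-1})+\mathbb E_\pi\big[h_1(z_1-W)^++b(W-z_1)^+\big],\qquad W=w_1+\dots+w_{l+1}.$$

All rates are positive and may depend on the item. This cost satisfies Assumption 2(b).

Let $\mu_i=\mathbb E[\,|w_t|\mid d_t=i]$ and $\mu=\max_i\mu_i$. Let $\bar\mu$ be the mean of $\mu_i$ under the stationary distribution of $P$. We will use the following fact. If an item has positive stationary mean demand, then from any demand state it has positive demand within $N$ periods with probability bounded away from zero. The time needed to accumulate $R\ge1$ units of its demand therefore has mean $O(R)$ and second moment $O(R^2)$.

### 5.1. Capacitated Systems

**Theorem 2.** *Suppose that Assumption 1 holds, demand has finite second moments, and every item has positive stationary mean demand. Suppose also that $K_J<\infty$, that $\bar\mu<K:=\min_jK_j$, and that*

$$0\le k(x,z)\le C\Big(1+\sum_j|z_j-x_j|\Big).$$

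*Then Theorem 1 applies with $\beta=2$. If $I=J=1$ and $k(x,z)=c(z-x)$, there are levels $S^\pi\in\mathbb Z\cup\{\pm\infty\}$ such that the modified base-stock policy $z=\min\{\max\{x,S^\pi\},x+K\}$ is optimal.*

The condition on $k$ allows individual and joint setup costs. If $\bar\mu>K$, expected backlogs grow linearly and every policy has infinite average cost.

*Proof.* Let $\|x\|$ be one plus the largest absolute coordinate of $x$, and let $\|w\|=1+|w|$. Assumption 2 holds because every feasible decision has $x_1\le z_j\le x_J+K_J\mathbf 1$. Take

$$Z^\circ=\{z\in Z:z_J=0,\ |z_j-z_{j-1}|\le K\text{ for }j\ge2\}.$$

*Stabilization.* In a first phase, order nothing from the supplier and ship as much as possible on the other links. This empties the upstream locations within $C\|x\|$ periods. End the phase at the first period $\sigma$ in which they are empty and $x_J^\sigma\le0$. Then $\mathbb E\sigma^2\le C\|x\|^2$.

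Let $Y=\sum_{t<\sigma}|w_t|$. The stopped martingale $\sum_{t<\sigma}(|w_t|-\mu_{d_t})$ has second moment at most $C\,\mathbb E\sigma$, so $\mathbb EY^2\le C\|x\|^2$. The first phase costs at most $C\sigma(\|x\|+Y)$, whose mean is at most $C\|x\|^2$.

In the second phase, let $y_t=|x_J^t|$. Order $\min\{K,y_t\}$ units while keeping $z_J^t\le0$, and pass all upstream stock forward by one link. Each upstream location then holds at most $K$ units, and the period cost is at most $C(1+y_t)$. We reach $Z^\circ$ when $y_t\le K$. Until then, $y_{t+1}=y_t-K+|w_t|$.

By Assumption 1, the Poisson equation $f_i-(Pf)_i=\mu_i-\bar\mu$ has a solution $f$. While $y_t>K$, the increments of $y_t+f_{d_t}$ have conditional mean $\bar\mu-K<0$ and bounded conditional second moment. After adding a large constant to $f$, we get

$$\mathbb E\big[(y_{t+1}+f_{d_{t+1}})^2-(y_t+f_{d_t})^2\,\big|\,\text{past},d_t\big]\le-(K-\bar\mu)(1+y_t).$$

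Summing shows that the second phase ends almost surely and has expected cost at most $C\,\mathbb E(1+y_\sigma)^2\le C\|x\|^2$. This proves Assumption 3(a).

*Reachability.* Fix $z^\circ$, $z$, $i$, and $j\in\mathcal R$. Take a long history from $i$ that obeys the law of large numbers, and extend it by at most $N$ periods with bounded demands so that it ends in $j$. This gives histories $\omega$ of arbitrarily large length $n$ with $M_\omega(i,j)>0$. Their cumulative demand vector $\Sigma$ satisfies $|\Sigma|\le n(\bar\mu+K)/2$, and each of its coordinates tends to infinity with $n$.

Upstream stocks do not depend on demand. Use a bounded number of initial periods to empty the line, and a bounded number of final periods to build the upstream stocks of $z$. To finish with position $z_1$, it remains to deliver $\Sigma+O(1)$ units to location 1 in between. This vector is nonnegative for large $n$. Delivering it at rate $K$ takes $|\Sigma|/K+O(1)$ periods, which fits in the available time because $\bar\mu<K$. This proves Assumption 3(b).

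*Structure.* Costs are nonnegative, and only finitely many decisions lie below each cost level. Under these conditions, value iteration from zero increases to $v_\alpha$ (Bertsekas 2012, Chapter 4). Let $I=J=1$ and let $k$ be linear. Minimizing a discrete-convex function over $[x,x+K]$ gives a discrete-convex function of $x$. So the iterates, $v_\alpha$, and $\delta^*$ are all convex in $x$. The objective in (7) is then convex in $z$, and its dependence on $x$ is an additive term. The stated policy attains its minimum. □

### 5.2. Uncapacitated Systems

**Theorem 3.** *Suppose that $I=1$, there are no capacities, and $k(x,z)=\sum_jc_j(z_j-x_j)$ with $c_j\ge0$. Suppose that Assumption 1 holds, $\mu<\infty$, and $\bar\mu>0$. Then Theorem 1 applies with $\beta=1$. There are levels $S_j^\pi\in\mathbb Z\cup\{\pm\infty\}$ such that it is optimal to set*

$$z_j=\min\{\max\{x_j,S_j^\pi\},x_{j+1}\}$$

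*on every link that is not automatic. If $J=1$, we can take $0\le S_1^\pi\le(b+h_1)(l+1)\mu/h_1$, and*

$$|\delta^*(\pi,x)-\delta^*(\pi',x)|\le C_x\,\varepsilon\log(4/\varepsilon),\qquad\varepsilon=\|\pi-\pi'\|_1 .$$

*Proof.* Let $\|x\|=1+(x_J^+)^2+x_1^-$ and $\|w\|=1+w$. Assumption 2(a) holds with $\beta=1$. Take $Z^\circ=\{z:z_J=0,\ z_1\ge-2J\mu\}$. The reachability argument in Theorem 2 uses only first moments, so it applies with any integer $K>\bar\mu$ as a self-imposed shipping rate.

*Stabilization.* In every period, set $z_J^t=(x_J^t)^+$, and set $z_j^t=x_{j+1}^t$ for $j<J$. After an expected $O(1+x_J^+)$ periods, $z_J^t$ reaches zero and stays there. From $J-1$ periods later onward, $-z_1^t$ is the sum of the last $J-1$ demands. By Markov's inequality, each further block of $J$ periods ends in $Z^\circ$ with conditional probability at least $1/2$. Thus $\mathbb E\tau\le C(1+x_J^+)$.

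With $w_t=0$ for $t\le0$, the cost in period $t$ is at most

$$C\big(1+x_J^++x_1^-\mathbf 1\{t\le J\}+w_{t-1}+\dots+w_{t-J}\big).$$

Since $\mathbb E\sum_{t<\tau}w_t\le\mu\,\mathbb E\tau$, Assumption 3(a) follows. In particular, $v_\alpha$ is finite, because the proof of Proposition 1(i) does not use Assumption 2(c).

*Bound on optimal orders.* Let $\underline h=\min_jh_j$ and $M=2^{J-1}(b+h_1)(J+l)\mu/\underline h$. We claim that, for $\alpha\ge1/2$, discount-optimal decisions satisfy $z_J\le\max\{x_J,M\}$. This gives Assumption 2(c).

Suppose that an optimal policy has $z_J^1>\max\{x_J^1,M\}$. We delay one unit, extending the single-stage argument of Avcı et al. (2020). Put $j_t=J+1-t$. Let $\sigma$ be the largest $t\le J$ such that $z^s_{j_s}=x^s_{j_s+1}$ for all $s=2,\dots,t$. Modify the policy by lowering $z^t_{j_t}$ by one in each period $t\le\sigma$, leaving all other post-order positions unchanged.

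The modification is nonanticipative, since the event $\{\sigma\ge t\}$ is known in period $t$. It is also feasible. By induction, the original policy ships at least one unit on link $j_t$ in period $t\le\sigma$, because it forwards everything that arrived in the preceding period. If $\sigma<J$, then $z_{j_{\sigma+1}}<x_{j_\sigma}$ in period $\sigma+1$, so the missing unit is not needed on that link.

Each affected shipment is postponed by one period, so discounted ordering costs do not rise. If $\sigma=J$, then $z_1^J=z_J^1-w_1-\dots-w_{J-1}$. With $h_{J+1}=0$, the change in discounted inventory cost is therefore at most

$$\sum_{t\le\sigma}\alpha^{t-1}(h_{j_t+1}-h_{j_t})+(b+h_1)\mathbf 1\{w_1+\dots+w_{J+l}\ge z_J^1\}.$$

Summation by parts bounds the sum by $-\alpha^{\sigma-1}h_{j_\sigma}\le-2^{1-J}\underline h$. By Markov's inequality, the last term has mean less than $2^{1-J}\underline h$. This contradicts optimality and proves the claim. Theorem 1 now applies.

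*Structure.* We use the decomposition of Clark and Scarf (1960). Call a function on $X$ *separable convex* if it is a sum of discrete-convex functions of single coordinates. Equivalently, its unit increment in coordinate $j$ depends only on $x_j$ and is nondecreasing. This property is preserved by convergent nonnegative combinations and by pointwise limits.

If the continuation value is separable convex for every belief, the objective in the optimality equation has the form $\sum_j\varphi_j(z_j)-\sum_jc_jx_j$ with each $\varphi_j$ convex. Each $z_j$ is then chosen separately. If $S_j$ minimizes $\varphi_j$, the minimum over $[x_j,x_{j+1}]$ is

$$\varphi_j(\max\{x_j,S_j\})+\varphi_j(\min\{x_{j+1},S_j\})-\varphi_j(S_j).$$

If $\varphi_j$ has no minimizer, or the link is automatic, the value is $\varphi_j(x_j)$ or $\varphi_j(x_{j+1})$. The value $\varphi_J(x_{J+1})$ does not arise, because $\varphi_J(z)\to\infty$ as $z\to\infty$. In all cases the result is separable convex. Value iteration and Theorem 1(ii) show that $\delta^*$ is separable convex. Applying the same minimization to (7) gives the stated policy.

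*One stage.* Let $J=1$, and choose $\alpha_0\ge1/2$ with $(1-\alpha_0)c_1<b$. Suppose that an optimal policy starts with $z<0$. Order one more unit now and one fewer at the next order, which occurs in period $\sigma\le\infty$. The cost changes by

$$[(1-\alpha)c_1-b]\;\mathbb E\sum_{t<\sigma}\alpha^{t-1}<0,$$

a contradiction. Discount-optimal decisions thus lie in $[x^+,\max\{x,M\}]$, so the system is confined. By the proof of Theorem 1, the minimum in (7) at $x=-1$ is attained in $[0,M]$. By convexity, this minimizer is a base-stock level. □

### 5.3. Finite Systems and Lost Sales

**Corollary 1.** *Suppose that $X$ and $Z$ are finite, $g$ is finite, Assumption 1 holds, and Assumption 3(b) holds with $Z^\circ=Z$. Then Theorem 1 applies and the system is confined.*

*This covers the single-item lost-sales system with any fixed lead time, any nonnegative ordering cost, linear holding and lost-sales costs, and any finite limit on the stock on hand plus on order. Here we require Assumption 1, $\mu<\infty$, $\bar\mu>0$, and observation of the full demand.*

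*Proof.* Set all sizes equal to one. Assumptions 2 and 3(a) and confinement are then immediate.

In the lost-sales system with lead time $l$, the state $z$ lists the stock on hand and the outstanding orders. Choose a history from $i$ to $j$ whose initial part has enough demand to empty the system when nothing is ordered, and which continues for at least $l+1$ further periods. The orders placed in the last $l+1$ periods can produce any prescribed $z$. □

### 5.4. Sharpness of the Modulus of Continuity

Lemma 2 and Theorem 1 of Avcı et al. (2020) assert Lipschitz continuity in the belief, in a Wasserstein metric that is equivalent to $\|\cdot\|_1$. Their argument couples the hidden states, but beliefs need not merge after those states meet. The following instance, modeled on the example of Kaijser (1975), satisfies all their assumptions.

**Proposition 2.** *There is a single-stage uncapacitated instance with four demand states, an ergodic chain, and bounded demand that has the following property. Let $(\lambda,\delta)$ solve (7), with $\delta$ bounded below and continuous in $\pi$. Then, for some $x$, every concave modulus of continuity $\varpi$ of $\delta(\cdot,x)$ satisfies*

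$$\varpi(2\varepsilon)\ge\frac\varepsilon4\Big\lfloor\log_3\frac{1-\varepsilon}\varepsilon\Big\rfloor,\qquad0<\varepsilon<\tfrac12 .$$

*In particular, $\delta(\cdot,x)$ is not Lipschitz continuous.*

*Proof.* Let $l=0$, $c_1=0$, and $h_1=b=1$. The demand state is $(\vartheta,\zeta)\in\{0,1\}^2$. The next value of $\vartheta$ is $\vartheta+\zeta$ modulo 2, and the next value of $\zeta$ is an independent fair bit. Every entry of $P^2$ is $1/4$. Demand is $w=3+\zeta+2\chi$, where the bit $\chi$ equals $\vartheta$ with probability $3/4$.

Let $\pi(p)$ be the belief under which $\vartheta=1$ with probability $p$ and $\zeta$ is an independent fair bit. Demand reveals $\zeta$ and $\chi$. The posterior $\hat p$ of the current $\vartheta$ is obtained by multiplying its odds by $3$ or $1/3$. The next belief is $\pi(\hat p)$ or $\pi(1-\hat p)$, according to $\zeta$. A median of demand is 4 or 5, and

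$$g(\pi(p),4)=\tfrac34+\tfrac p2,\qquad g(\pi(p),5)=\tfrac34+\tfrac{1-p}2 .$$

Because $c_1=0$, equation (7) makes $\delta$ nondecreasing in $x$. Use $z=4$ at $(\pi(0),2)$ and $z=5$ at $(\pi(1),2)$. In both cases the next position is at most 2, and the next belief is equally likely to be $\pi(0)$ or $\pi(1)$. Averaging the two resulting inequalities gives $\lambda\le3/4$.

The objective in (7) is bounded at $z=0$ and tends to infinity as $z\to-\infty$, uniformly in $\pi$. Hence some $x$ satisfies $\delta(\cdot,x)=\min_{x'}\delta(\cdot,x')$. Put

$$u(p)=\tfrac12\big[\delta(\pi(p),x)+\delta(\pi(1-p),x)\big].$$

By (7) and the symmetry $p\leftrightarrow1-p$,

$$u(p)\ge\tfrac12\min\{p,1-p\}+\mathbb E\,u(\hat p).$$

Start from $p_1=\varepsilon$ and iterate with $p_{t+1}=\hat p_t$. This is a martingale, and $p_t\le1/2$ for $t\le n:=\lfloor\log_3((1-\varepsilon)/\varepsilon)\rfloor$. Therefore $u(\varepsilon)\ge n\varepsilon/2+\mathbb E\,u(p_{n+1})$.

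Since $\|\pi(p)-\pi(p')\|_1=2|p-p'|$, we have $|u(p)-u(0)|\le\varpi(2p)$. Jensen's inequality gives $\mathbb E\,u(p_{n+1})\ge u(0)-\varpi(2\varepsilon)$. Hence $2\varpi(2\varepsilon)\ge n\varepsilon/2$. □

The proposition applies to the vanishing discount limit $\delta^*$, so the modulus in Theorem 3 cannot be improved. In this instance, filters started from $\pi(0)$ and $\pi(1)$ and given the same demands have disjoint supports forever. Theorem 1 thus covers models with unstable filters.

## 6. Discretized Approximation

Consider the regular grid of beliefs with denominator $n$. The triangulation of Lovejoy (1991) writes each belief as a convex combination $\pi=\sum_i\gamma_i(\pi)\pi^{(i)}$ of grid points within distance $C/n$ of $\pi$. The discretized model replaces each updated belief $\pi$ by $\pi^{(i)}$ with probability $\gamma_i(\pi)$. Its optimal average cost is a lower bound on $\lambda^*$ (Yu and Bertsekas 2004), and Avcı et al. (2020) observe its convergence numerically. Theorem 1 gives a rate.

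**Corollary 2.** *For a finite system as in Corollary 1, the optimal average cost $\lambda_n$ of the discretized model, from any initial state, satisfies*

$$0\le\lambda^*-\lambda_n\le C\,\frac{\log(n+1)}n .$$

*Proof.* Concavity and the modulus in Theorem 1(ii) give

$$\delta^*(\pi,x)-C\frac{\log(n+1)}n\le\sum_i\gamma_i(\pi)\,\delta^*(\pi^{(i)},x)\le\delta^*(\pi,x).$$

By (7), the discretized dynamic programming operator maps $\delta^*$ to a function between $\delta^*+\lambda^*-C\log(n+1)/n$ and $\delta^*+\lambda^*$. Iterate the operator and divide by the horizon. □

The single-stage model of Theorem 3 with bounded demand is such a system once decisions are restricted to $0\le z\le M$. By Theorem 3, this restriction does not change $\lambda^*$.

## 7. Concluding Remarks

We have proved the average-cost optimality equation for inventory systems with hidden demand states, assuming a single recurrent class together with growth and controllability conditions. The proof steers the system to its most favorable state and then imitates the optimal policy from that state for as long as two coupled demand sequences agree. They agree forever with probability bounded away from zero, even when the beliefs never merge.

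Several questions remain open. For capacitated multi-echelon systems, we obtain a stationary optimal policy but do not describe its form. We do not know whether the logarithmic exponent $\beta+1$ is needed in systems that are not confined. Our argument also requires a finite hidden chain with known parameters and a demand record that is unaffected by decisions. It therefore does not cover censored demand.
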